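# Policy improvement with scenario selection via optional sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bender, Kolodko & Schoenmakers [3] showed that their policy iteration with scenario selection for American options has the monotone improvement property. We give a short, self-contained proof. As in [3], the horizon is finite, and the input stopping family is consistent and exercises only at selected dates. One explicit process is a submartingale up to the latest improved stopping time, and all assertions of the theorem, including the comparison of tie-breaking rules, follow by optional sampling. The cashflow has to be integrable but may take both signs. The same process gives stability of the improvement step under vanishing errors. For nonnegative cashflows we also recover finite termination and, under a moment condition, the error bound for the selection.

*Mathematics Subject Classification.* 60G40, 62L15, 91G20.

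*Key words and phrases.* American options, optimal stopping, optional sampling, policy improvement.

## 1 Introduction

Policy iteration, which goes back to Howard [9], turns a given exercise strategy for an American option into a better one, and so into a better lower price bound. In the version of Kolodko & Schoenmakers [11], the holder exercises once the cashflow reaches the best value obtainable by restarting the old strategy at a later date. Bender & Schoenmakers [4] also treated other ways of breaking ties, and the effect of simulation errors. Bender, Kolodko & Schoenmakers [3] then restricted exercise to a random set of dates in order to save inner simulations. Their main result, Theorem 3.2 of [3], says that the restricted step is still an improvement. (References to [3] are to the preprint version.)

The proof in [3] passes to a modified cashflow and invokes three results of [4]. The analysis in [4] and [11] rests on backward induction. Bender, Gärtner & Schweizer [2, Section 3] simplified and generalized the argument of [11]. They combine a family of subsolutions of the dynamic program into a single subsolution, and improve the latter by a backward induction. They do not compare the values of different tie-breaking rules. For an infinite horizon, Dekker et al. [8, Proposition 8] reduce the improvement property to [11] by truncation. Christensen et al. [7, Proposition 3.1] prove a related result for Markov chains by repeatedly modifying a stopping rule.

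In this paper we obtain the whole theorem from one submartingale. Let $U$ be the larger of the exercise threshold and the cashflow at selected dates, and the threshold elsewhere. Then $U$ is a submartingale for as long as any of the improved rules may wait, and it equals the cashflow whenever one of them stops. Optional sampling finishes the proof. There is no induction, no change of cashflow, and no separate argument for ties.

The ingredients have predecessors. For nonnegative cashflows, $U$ occurs as a lower bound in [3], and inequality (7) below is a subsolution property of the kind used in [2]. Improving on the maximum of several policy values is known as parallel rollout [5] or generalized policy improvement [1]. Telescoping such a comparison along a trajectory is the idea of the performance difference lemma, see [10] and, for a maximum of values, [6]. Our contribution is to run $U$ up to the *latest* improved stopping time, which makes the separate assertions of the theorem instances of one inequality.

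Section 2 fixes the setting. The theorem is stated and proved in Section 3.1. Sections 3.2 and 3.3, which that proof does not use, deal with iteration and stability. Section 4 contains two examples, and the Appendix contains the proofs for Section 3.2.

## 2 Stopping problems in discrete time

Let $(Z(j):0\le j\le k)$ be an integrable real-valued process, the cashflow, adapted to a filtration $(\mathcal F_j)$. We write $E_j$ for conditional expectation given $\mathcal F_j$, and $\mathcal S_i$ for the stopping times with values in $\{i,\dots,k\}$. Relations between random variables hold almost surely. We use two standard facts, see Neveu [12].

1. *Optional sampling.* If $(X(j):i\le j\le k)$ is a submartingale and $\rho\le\sigma$ belong to $\mathcal S_i$, then $E_iX(\rho)\le E_iX(\sigma)$. Indeed,
$$X(\sigma)-X(\rho)=\sum_{j=i}^{k-1}\mathbf 1_{\{\rho\le j<\sigma\}}\,\big(X(j+1)-X(j)\big),$$
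and the $j$th indicator is $\mathcal F_j$-measurable.

2. *The Snell envelope* $Y^*(i)=\operatorname{ess\,sup}_{\sigma\in\mathcal S_i}E_iZ(\sigma)$ satisfies $Y^*(k)=Z(k)$ and $Y^*(i)=\max\{Z(i),E_iY^*(i+1)\}$ for $i<k$. This fact is needed only for Section 3.2.

## 3 Policy iteration with scenario selection

### 3.1 The improvement step and its monotonicity

The following notions are taken from [3].

**Definition 3.1.** An *adapted random set* is a random set $A\subset\{0,\dots,k\}$ with $k\in A$ and $\{j\in A\}\in\mathcal F_j$ for every $j$. A family $\tau=(\tau(i):0\le i\le k)$ with $\tau(i)\in\mathcal S_i$ is *consistent* if
$$\tau(i)>i\ \Longrightarrow\ \tau(i)=\tau(i+1),\qquad 0\le i<k .$$

In particular, for a consistent family $\tau(i)=j$ implies $\tau(j)=j$. The value of a family $\tau$ is $Y(i;\tau)=E_iZ(\tau(i))$. Given $A$ and $\tau$, define the exercise threshold
$$C(j)=\max_{j<p\le k}E_jZ(\tau(p))\quad (j<k),\qquad C(k)=-\infty, \tag{1}$$
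and the two consistent families
$$\tilde\tau(i)=\min\{j\ge i:\ j\in A,\ Z(j)\ge C(j)\}, \tag{2}$$
$$\hat\tau(i)=\min\{j\ge i:\ j\in A,\ Z(j)> C(j)\}. \tag{3}$$
At a selected date with a tie $Z(j)=C(j)$, the first family exercises and the second waits.

**Theorem 3.2** ([3, Theorem 3.2])**.** *Let $A$ be an adapted random set, and let $\tau$ be a consistent family with $\tau(i)\in A$ for all $i$. Let $\bar\tau$ be any consistent family with $\tilde\tau(i)\le\bar\tau(i)\le\hat\tau(i)$ for all $i$. Then, for $0\le i\le k$,*
$$Y(i;\bar\tau)\ \ge\ Y(i;\tilde\tau)\ \ge\ \max_{i\le p\le k}E_iZ(\tau(p))\ \ge\ Y(i;\tau), \tag{4}$$
*and $Y(i;\bar\tau)\ge Z(i)$ on $\{i\in A\}$.*

*Proof.* Consider the adapted, integrable process
$$U(j)=\begin{cases}\max\{Z(j),C(j)\},& j\in A,\\ C(j),& j\notin A.\end{cases} \tag{5}$$
It satisfies
$$U(j)\ge E_jZ(\tau(p)),\qquad j\le p\le k. \tag{6}$$
For $p>j$ this holds because $U\ge C$. For $p=j$, the right-hand side equals $Z(j)$ on $\{\tau(j)=j\}\subset\{j\in A\}$, and it equals $E_jZ(\tau(j+1))\le C(j)$ on $\{\tau(j)>j\}$.

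Take (6) at time $j+1$, apply $E_j$, and maximize over $p$. This gives
$$E_jU(j+1)\ge C(j),\qquad j<k. \tag{7}$$
By (3) we have $C(j)=U(j)$ on $\{i\le j<\hat\tau(i)\}$. Hence $(U(j\wedge\hat\tau(i)):i\le j\le k)$ is a submartingale.

By (2), $U=Z$ at time $\tilde\tau(i)$. The same holds at time $\bar\tau(i)$, because $\bar\tau(i)=j$ implies $j\le\tilde\tau(j)\le\bar\tau(j)=j$. Optional sampling at the times $i\le\tilde\tau(i)\le\bar\tau(i)$, none of which exceeds $\hat\tau(i)$, now yields
$$Y(i;\bar\tau)\ \ge\ Y(i;\tilde\tau)\ \ge\ U(i).$$
In view of (5) and (6), this contains all the assertions. □

*Remark 3.1.* The assumptions $Z\ge0$ and $P(Z(k)>0)>0$ of [3] were not needed. In [3] integrability is imposed only for $j\ge1$. To cover a non-integrable $Z(0)$, apply the theorem conditionally on the $\mathcal F_0$-events $\{|Z(0)|\le n\}$.

*Remark 3.2.* The proof shows that $\bar\tau(i)=j$ implies $\tilde\tau(j)=j$. So $\bar\tau$ always takes values in $A$, contrary to Remark 3.1 of [3].

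### 3.2 Iterating the step

In this subsection we assume $Z\ge0$. Let $A$ be an adapted random set, and let $Y_A^*$ be the Snell envelope of $Z_A(j)=\mathbf 1_{\{j\in A\}}Z(j)$. Start from a consistent family $\tau_0$ with values in $A$, and put $\tau_{m+1}=\tilde\tau_m$ and $Y_m(i)=Y(i;\tau_m)$. Every $\tau_m$ is consistent with values in $A$, so $Y_m$ is nondecreasing in $m$ by Theorem 3.2.

**Proposition 3.3.** *For $m\ge k-i$,*
$$Y_m(i)=Y_A^*(i),\qquad \tau_m(i)=\min\{j\ge i:\ j\in A,\ Z(j)=Y_A^*(j)\}.$$

This corresponds to Proposition 3.4 of [3]. The restriction $j\in A$ in the second formula is absent there, and Example 4.2 shows that it is needed. The loss caused by the selection is bounded as follows.

**Theorem 3.4.** *Suppose that $Z\ge 0$ and that, for some $q>1$, $E[Z(j)^q]<\infty$ for all $j$. If $\tau^*\in\mathcal S_i$ satisfies $E_iZ(\tau^*)=Y^*(i)$, then*
$$E[Y^*(i)-Y_A^*(i)]\le\Big(\sum_{j=i}^{k-1}E\big[Z(j)^q\mathbf 1_{\{j\notin A\}}\big]\Big)^{1/q}P(\tau^*\notin A)^{1-1/q}.$$

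Bounding the sum by $k-i$ times its largest term gives Theorem 3.5 of [3]. Both proofs are in the Appendix.

### 3.3 Stability under approximation errors

We return to the assumptions of Theorem 3.2. Let $\epsilon^{(N)}$ be real-valued adapted processes with $\epsilon^{(N)}(j)\to0$ almost surely for every $j$, and put
$$\tilde\tau^{(N)}(i)=\min\{j\ge i:\ j\in A,\ Z(j)\ge C(j)+\epsilon^{(N)}(j)\}.$$
We write $x_-=\max\{-x,0\}$.

**Theorem 3.5** ([3, Theorem 3.7])**.** *For every $i$, the shortfall $\big(Y(i;\tilde\tau^{(N)})-Y(i;\tilde\tau)\big)_-$ tends to zero almost surely and in $L^1$.*

*Proof.* Fix $i$, write $\sigma_N=\tilde\tau^{(N)}(i)$, and set
$$\Gamma(l)=Z(l)-U(l)+\sum_{j=i}^{l-1}\big(E_jU(j+1)-U(j)\big),\qquad i\le l\le k .$$
Since $Z-\Gamma$ is a martingale, optional sampling gives
$$Y(i;\tilde\tau^{(N)})-Y(i;\tilde\tau)=E_iD_N,\qquad\text{where } D_N=\Gamma(\sigma_N)-\Gamma(\tilde\tau(i)).$$

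On almost every path and for all large $N$, we have $|\epsilon^{(N)}(j)|<|Z(j)-C(j)|$ at each $j<k$ with $Z(j)\ne C(j)$. The perturbation then affects ties only. Hence $\tilde\tau(i)\le\sigma_N\le\hat\tau(i)$ and $U(\sigma_N)=Z(\sigma_N)$, and by (7)
$$D_N=\sum_{j=\tilde\tau(i)}^{\sigma_N-1}\big(E_jU(j+1)-C(j)\big)\ge0 .$$
Thus $(D_N)_-\to0$ almost surely, with the integrable bound $2\max_l|\Gamma(l)|$. As $(E_iD_N)_-\le E_i[(D_N)_-]$, dominated convergence gives both limits. □

## 4 Examples

In both examples $k=2$, $\mathcal F_0$ is trivial, and $\mathcal F_1=\mathcal F_2=\sigma(\xi)$, where $P(\xi=0)=P(\xi=1)=1/2$. The first shows that waiting at a tie can be strictly better, and that $\bar\tau$ has to be consistent.

**Example 4.1.** Let $Z(0)=Z(2)=4$, $Z(1)=6\xi$, $A=\{0,1,2\}$ and $\tau(j)=j$. Then $C(0)=C(1)=4$, so that $\tilde\tau(0)=0$ and $\tilde\tau(1)=\hat\tau(1)=\hat\tau(0)=2-\xi$. Hence $Y(0;\hat\tau)=5>4=Y(0;\tilde\tau)$. The inconsistent family $(1,\,2-\xi,\,2)$ also lies between $\tilde\tau$ and $\hat\tau$, but its value at time $0$ is only $3$.

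The second example shows why we did not replace $Z$ by $Z_A$ in the proof of Theorem 3.2, as is done in [3].

**Example 4.2.** Let $Z(0)=Z(1)=0$, $Z(2)=\xi$, $A=\{2\}$ and $\tau\equiv2$. The assumptions of [3] hold, and $\tilde\tau(1)=2$. On $\{\xi=0\}$, however, $Z_A(1)=C(1)=Y_A^*(1)=0$. On this event the unrestricted improvement for $Z_A$ and the first optimal rule for $Z_A$, both started at time $1$, stop immediately. So identity (13) of [3] and the identity of stopping times in [3, Proposition 3.4] can fail where the threshold vanishes. The values are not affected.

## A Proofs of Proposition 3.3 and Theorem 3.4

*Proof of Proposition 3.3.* As $\tau_m$ takes values in $A$, we have $Y_m\le Y_A^*$. Theorem 3.2 and $Z\ge0$ give
$$Y_{m+1}(i)\ge\max\{Z_A(i),\,E_iY_m(i+1)\},\qquad i<k .$$
Since $Y_m(k)=Y_A^*(k)$, induction on $m$ and the recursion for $Y_A^*$ prove the first formula.

The second formula is trivial for $i=k$. For $i\le j<k$ and $m\ge k-i$, the first formula and the supermartingale property of $Y_A^*$ show that the threshold (1) of $\tau_{m-1}$ is
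$$\max_{p>j}E_jY_{m-1}(p)=\max_{p>j}E_jY_A^*(p)=E_jY_A^*(j+1).$$
On $\{j\in A\}$, the cashflow $Z(j)$ is at least this threshold exactly when $Z(j)=Y_A^*(j)$. □

*Proof of Theorem 3.4.* Using $\tau^*$ as a candidate in the stopping problem for $Z_A$, we get
$$Y^*(i)-Y_A^*(i)\le E_i\big[Z(\tau^*)-Z_A(\tau^*)\big]=E_i\big[Z(\tau^*)\mathbf 1_{\{\tau^*\notin A\}}\big].$$
Take expectations and apply Hölder's inequality. The claim follows because $k\in A$, so that
$$Z(\tau^*)^q\mathbf 1_{\{\tau^*\notin A\}}\le\sum_{j=i}^{k-1}Z(j)^q\mathbf 1_{\{j\notin A\}} .\qquad\square$$
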